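\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Nearly Tight Analysis of the Feature Evaluations Needed to Solve
$L_1$-Regularized Approximate Linear Programs with Few Tight Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$L_1$-Regularized Approximate Linear Programming (RALP) fits a value function
with one constraint per sample and one weight per feature. Its solutions tend
to have few tight constraints and few active features, and Taylor, Geer, and
Piekut asked whether this allows the same solution to be found more cheaply.
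We answer this question for the cost of evaluating features. Suppose there are
$n$ samples and $d$ features, the objective vector is given, and no optimal
solution has more than $k$ tight sample constraints. We give a randomized
algorithm which always returns an exact optimum, using $O(k^2(n+d)\log(n+d))$
feature evaluations in expectation, regardless of conditioning. We then prove
that every algorithm needs $\Omega(\min\{nd,k^2(n+d)\})$ evaluations in the
worst case, even when the optimum is unique. The same arguments determine, up
to one logarithm, the query complexity of finding all equilibria of an
$n\times n$ zero-sum game whose equilibria use at most $k$ rows and $k$
columns in total. The previous bounds for that problem were $\Omega(nk)$ and
$\tilde O(nk^5)$. Our upper bounds count evaluations only; the accompanying
computation is exponential in $k$.
\end{abstract}

\section{Introduction}
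\label{sec:intro}

$L_1$-Regularized Approximate Linear Programming (RALP) lets a researcher
offer a very large set of features and leave their selection to a linear
program \citep{petrik10,taylor12}. The price of this freedom is size. With $n$
samples and $d$ features, writing the program down takes on the order of $nd$
feature evaluations. When features are centered at the samples, this cost is
quadratic in the amount of data.

However, little of the program matters at the optimum. If $k$ constraints are
tight and $k$ features are active, then $O(k(n+d))$ evaluations prove the
solution optimal. \citet{taylor14} close their analysis of RALP by asking
whether these two kinds of sparsity permit a cheaper method with the same
output. The difficulty is circular. Knowing the active features would let us
find the tight constraints, and knowing the tight constraints would let us
find the active features, but we begin with neither.

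In Section \ref{sec:upper}, we show that both can be found together. Given the
objective vector, and assuming every optimal solution has at most $k$ tight
sample constraints, it suffices to generate $O(k^2\log(n+d))$ constraints and
features in expectation. The output is exact, $k$ need not be known, and
nothing is assumed about the MDP, the sampling distribution, or the numerical
values of the features.

Section \ref{sec:lower} then shows that the factor $k^2$ is necessary. Even
when the optimum is unique, any solver needs $\Omega(\min\{nd,k^2(n+d)\})$
evaluations in the worst case. Therefore, for $k^2\le\min\{n,d\}$, finding a
solution costs about $k$ times as much as checking one. Beyond that point, a
constant fraction of the program must be read.

We prove both results for general zero-sum matrix games. There, they close the
gap between the $\Omega(nk)$ and $\tilde O(nk^5)$ query bounds of
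\citet{maiti23}, up to one logarithm. The lower bound also applies to running
time. The upper bound does not, because our algorithm uses computation
exponential in $k$ to decide what to read.

\section{Notation and Problem Statement}
\label{sec:notation}

In this section, we define the program, its cost, and its relationship to
matrix games. We write $[n]=\{1,\dots,n\}$. For nonempty $J\subseteq[d]$,
$\Delta(J)$ is the set of probability vectors in $\reals^d$ supported in $J$.

We are given samples $(s_i,a_i,r_i,s_i')$, $i\in[n]$, from a Markov decision
process (MDP) with discount factor $\gamma\in(0,1)$. An approximate value
function has the form $w_0+\phi(s)\cdot u$, where
$\phi=(\phi_1,\dots,\phi_d)$ lists the nonconstant features. For a
distribution $\rho$ of state-relevance weights, let
$c=\mathbb{E}_{s\sim\rho}\,\phi(s)$. With regularization parameter $\psi>0$,
the RALP is
\begin{equation}
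\label{eqn:ralp}
\begin{array}{rl}
\displaystyle\min_{w_0,u} & w_0+c\cdot u\\
\mbox{s.t.} & w_0+\phi(s_i)\cdot u\ \ge\
r_i+\gamma\left(w_0+\phi(s_i')\cdot u\right)\quad\forall i\in[n]\\
& \|u\|_1\le\psi.
\end{array}
\end{equation}
A \emph{tight constraint} is one of the $n$ sample constraints which holds
with equality. Feature $j$ is \emph{active} if $u_j\ne0$.

A solver is given the samples, $\gamma$, $\psi$, and $c$. It pays one unit for
each \emph{evaluation} of one feature at one state, and computation on real
numbers is free. If $c$ is not known in advance and $\rho$ is supported on $q$
states, obtaining $c$ adds $qd$ evaluations. Our upper bound therefore gives
no saving when $c$ must be computed by averaging over all of the samples.

A \emph{game} is a matrix $G\in\reals^{n\times d}$. The column player chooses
$y\in\Delta([d])$ to minimize $\max_i(Gy)_i$, and the row player chooses a
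probability vector $x$ to maximize $\min_j(x^TG)_j$. Both optima equal the
\emph{value} $v$, and a pair of optimal strategies is an \emph{equilibrium}. A
row is \emph{tight} at $y$ if it attains $\max_i(Gy)_i$. The cost of an
algorithm is the number of entries of $G$ it reads.

We will use the strict complementarity theorem of \citet{goldman56}: every
game has an equilibrium $(x,y)$ in which $x_i>0$ exactly when $(Gy)_i=v$, and
$y_j>0$ exactly when $(x^TG)_j=v$.

The following lemma lets us work with games for the rest of the paper. Its
proof is in Appendix \ref{app:game}.

\begin{lemma}
\label{lem:game}
(a) Every RALP determines an $n\times2d$ game, each entry of which costs two
evaluations. Each optimal $y$, together with $v$, yields an optimal solution
of the RALP. Its tight constraints are the tight rows of $y$, and it has no
more active features than $y$ has nonzero entries.

(b) Every game $G\in[-\frac12,\frac12]^{n\times d}$ determines a RALP with $n$
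samples and $d$ features, in which only the feature values depend on $G$, and
each evaluation costs at most one entry. The optimal vectors $u$ are exactly
the optimal strategies $y$, and the tight constraints are the tight rows.
\end{lemma}

\section{Previous Work}
\label{sec:previous}

RALP is due to \citet{petrik10}, who also gave a homotopy method for solving
it. \citet{taylor14} studied how its accuracy depends on the state-relevance
weights and the sampling distribution. Constraint sampling \citep{deFarias04}
makes an approximate linear program smaller, but generally changes its
solution.

Exact methods usually exploit one small side of a program. The algorithms of
\citet{clarkson95} solve a program with few variables through a sequence of
small subproblems, whose size depends on the total number of variables. The
double oracle method \citep{mcmahan03} generates both rows and columns, but
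the number it generates is not controlled by the size of the final solution.

If an approximate answer is acceptable, no sparsity is needed. For bounded
entries, $\tilde O((n+d)/\epsilon^2)$ reads give an $\epsilon$-optimal pair
\citep{grigoriadis95,clarkson12}. Recovering the exact optimum in this way has
a cost which depends on conditioning. \citet{karmarkar26} study approximate
solutions when cost is measured in matrix-vector products.

For exact solutions, \citet{fearnley16} showed that $\Omega(n^2)$ reads can be
necessary for an $n\times n$ game. It is enough to hide one column of zeros
among columns which each contain a single one. The optimal $y$ then has one
nonzero entry, while every row is tight. By Lemma \ref{lem:game}(b), having
few active features does not by itself make RALP cheaper. In contrast, a
strict saddlepoint can be found with $O(n)$ reads
\citep{bienstock91,dallant24}.

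The closest work is that of \citet{maiti23}. For $n\times n$ games whose
equilibria together use at most $k$ rows and $k$ columns, they find all
equilibria with $O(nk^5\operatorname{polylog}n)$ reads, and prove a lower
bound of $\Omega(nk)$. To our knowledge, these are the best previous bounds.
We take from them the idea of treating a small set of rows or columns as a
single strategy, and comparing such sets by the values of subgames.

Our lower bound uses two ideas from other fields. The first is to store the
locations of a certificate within the input, as in pointer functions
\citep{goos15} and cheat sheets \citep{aaronson16}. The second is linear ramp
secret sharing \citep{blakley84}. Our contribution there is to realize these
with linear inequalities of which very few are tight.

\section{Sufficient Evaluations}
\label{sec:upper}

We first define the value of a subgame in a way which breaks all ties.

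\begin{definition}
\label{def:val}
For nonempty $I\subseteq[n]$ and $J\subseteq[d]$, let
\[
\val(I,J)=\min_{y\in\Delta(J)}\Bigl(\max_{i\in I}(Gy)_i,\ y_1,\dots,y_d\Bigr),
\]
where vectors are ordered lexicographically. Write $\val([n],[d])=(v,y^*)$.
Let $I^*$ be the set of rows tight at $y^*$, and let $J^*$ be the support of
$y^*$.
\end{definition}

The minimum exists by compactness, and it depends on $G$ only through the
submatrix $I\times J$. It is also \emph{monotone}: enlarging $I$ cannot
decrease it, and enlarging $J$ cannot increase it. The next lemma is a
standard fact about linear programs, proven in Appendix \ref{app:basis}.

\begin{lemma}
\label{lem:basis}
$\val(I^*,[d])=\val([n],J^*)=(v,y^*)$, and $|J^*|\le|I^*|$.
\end{lemma}

Suppose we have read every entry in a set $R$ of rows and a set $C$ of
columns. We can then compute $\val(I,C)$ for every $I$, and $\val(R,J)$ for
every $J$. Our algorithm reads until no small set of rows appears to do better
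than a small set of columns appears to allow.

\begin{lemma}
\label{lem:eliminate}
Let $\val(I,J)$ be any monotone function into a totally ordered set which
depends on $G$ only through the submatrix $I\times J$. For any integers
$\kappa\ge1$ and $B\ge2$, there is a randomized procedure which reads a set
$R$ of rows and a set $C$ of columns, and always ends with
\begin{equation}
\label{eqn:stop}
\val(I,C)\le\val(R,J)\qquad\mbox{whenever }1\le|I|,|J|\le\kappa.
\end{equation}
After reading one row and one column, it runs for at most $2\kappa\log_2B+3$
rounds in expectation. Each round reads at most $\kappa(n+d+2nd/B)$ entries
and computes $O(B^\kappa)$ values of $\val$.
\end{lemma}

\paragraph{Proof:}
Split the rows into at most $B$ blocks of size at most $\lceil n/B\rceil$, and
the columns into at most $B$ blocks of size at most $\lceil d/B\rceil$. A
\emph{candidate} is a pair $(I,J)$ in which $I$ is a nonempty union of at most
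$\kappa$ row blocks, and $J$ is a nonempty union of at most $\kappa$ column
blocks. There are at most $B^\kappa$ choices for each. A candidate is
\emph{alive} if $\val(I,C)>\val(R,J)$, and \emph{dead} otherwise. By
monotonicity, a dead candidate stays dead as $R$ and $C$ grow.

Start with $R=\{1\}$ and $C=\{1\}$. While some candidate is alive, choose an
alive candidate $(I',J')$ uniformly at random, add $I'$ to $R$ and $J'$ to
$C$, and read the new rows and columns. At termination, (\ref{eqn:stop}) holds
for all candidates. It then holds for all sets of size at most $\kappa$, by
enlarging them to unions of blocks and using monotonicity.

After $(I',J')$ is chosen, any candidate $(I,J)$ satisfies
$\val(I,C)\le\val(I,J')$ and $\val(I',J)\le\val(R,J)$. So, choosing $(I',J')$
kills $(I,J)$ whenever
\[
\val(I,J')\le\val(I',J).
\]
Exchanging the two candidates reverses this inequality. Therefore, of any two
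candidates, at least one would kill the other, and every candidate kills
itself. A uniformly chosen alive candidate thus kills at least half of the
alive candidates in expectation.

It follows that the probability of needing more than $t$ rounds is at most
$\min\{1,B^{2\kappa}2^{-t}\}$. Summing over $t\ge0$ gives at most
$2\kappa\log_2B+3$. Each round reads at most
$\kappa(\lceil n/B\rceil d+\lceil d/B\rceil n)\le\kappa(n+d+2nd/B)$ entries.
\done

\medskip
These lemmas give our upper bound. The parameter $B$ trades reading against
computation.

\begin{theorem}
\label{thm:upper}
Suppose every optimal column strategy of $G$ has at most $k$ tight rows. For
any integer $B\ge2$, there is a randomized algorithm which, without knowing
$k$, always returns $v$ and an optimal $y$ with at most $k$ nonzero entries.
In expectation, it solves $dB^{O(k)}$ linear programs and reads
\[
O\!\left(k^2\Bigl(n+d+\frac{nd}{B}\Bigr)\log B\right)
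\]
entries. For $B=n+d$, this is $O(k^2(n+d)\log(n+d))$.

The same bounds hold for the evaluations needed to solve a RALP exactly, when
$c$ is given and every optimal solution has at most $k$ tight constraints.
\end{theorem}

\paragraph{Proof:}
For $\kappa=1,2,4,\dots$, run the procedure of Lemma \ref{lem:eliminate}.
Compute $\val([n],C)$, and let $T$ be the set of rows tight at its minimizer.
This uses only entries already read. If $|T|\le\kappa$, read the rows in $T$.
If in addition $\val(T,[d])=\val([n],C)$, return this vector. Otherwise,
continue with the next $\kappa$.

Any output is correct, because
$\val(T,[d])\le\val([n],[d])\le\val([n],C)$.

Now suppose $\kappa\ge k$. By Lemma \ref{lem:basis},
$|J^*|\le|I^*|\le\kappa$, so (\ref{eqn:stop}) gives
\[
(v,y^*)=\val(I^*,[d])\le\val(I^*,C)\le\val(R,J^*)\le\val([n],J^*)=(v,y^*).
\]
Hence $\val(I^*,C)=(v,y^*)$, which means that $y^*\in\Delta(C)$. It follows
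that $\val([n],C)=(v,y^*)$ and $T=I^*$, and the algorithm returns.

The final $\kappa$ is therefore less than $2k$, and summing the costs in Lemma
\ref{lem:eliminate} gives the bound on reads. Each value of $\val$ takes at
most $d+1$ linear programs. The claim for RALP follows from Lemma
\ref{lem:game}(a).
\done

\medskip
A different rule for breaking ties solves the problem of \citet{maiti23}. The
proof is in Appendix \ref{app:all}.

\begin{corollary}
\label{cor:all}
Suppose the equilibria of $G$ together use at most $k$ rows and $k$ columns,
where $k$ is known. Then the set of all equilibria can be found, without
error, by reading $O(k^2(n+d)\log(n+d))$ entries in expectation.
\end{corollary}

\subsection{Discussion}

With $B=n+d$, every block is a single row or column, and the algorithm is a
form of constraint and feature generation. The two factors of $k$ have
different sources. Naming a candidate takes $O(k\log(n+d))$ bits, and each
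halving of the candidates costs $O(k)$ rows and columns. At no point do we
need the solution of an intermediate program to be sparse.

Larger blocks require less computation. If $k\le\log_2(nd)$, we may take
$B=\lceil(nd)^{1/k}\rceil$. The number of linear programs is then polynomial
in $nd$, with an exponent independent of $k$, and the expected number of reads
is $O\bigl(k(n+d+(nd)^{1-1/k})\log(nd)\bigr)$.

\section{Necessary Evaluations}
\label{sec:lower}

Imagine $m$ groups of $\Theta(m)$ columns, where a group can be used only if
all of its columns are used. In every group but one, a single hidden entry
vetoes one column. The solution then has $O(m)$ nonzero entries, yet finding
the usable group requires reading a constant fraction of the $\Theta(m^2)$
columns.

This is not yet a lower bound for our problem, because the constraints on
unused groups read $0\le0$, and so are all tight. We will give them a small
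slack which depends on the solution. One further row, the \emph{hint}, forces
the slack to vanish at the $O(m)$ rows which rule out the unused groups. The
hint lists the vetoes, so we must also make it expensive to find.

We begin with the vectors which control the slack. Fix integers $m\ge20$,
$p=7m+1$, and $N\ge p$. Let $\bone\in\reals^p$ be the vector of ones, so that
$\bone^\perp$ has dimension $7m$.

Choose $e_1,\dots,e_m\in\bone^\perp$ so that every $m\times m$ minor of the
matrix with these rows is nonzero. A generic choice works, since any $m$
coordinates of a vector in $\bone^\perp$ can be set freely. Extend these to a
basis of $\bone^\perp$ with vectors $f_t,g_t$, $t\in[3m]$. For each
$z\in[N]^{3m}$, there is a unique $Y(z)\in\reals^p$ such that, for all $r$ and
$t$,
\[
\bone\cdot Y(z)=1,\qquad e_r\cdot Y(z)=0,\qquad
f_t\cdot Y(z)=z_t,\qquad g_t\cdot Y(z)=z_t^2.
\]
As all $f_t$ and $g_t$ are scaled up, $Y(z)$ tends to $\bone/p$. We fix a
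scale at which every coordinate of every $Y(z)$ exceeds $1/(2p)$. Finally, for
$\ell\in[N]$, let
\[
h_{t,\ell}=\ell^2\bone-2\ell f_t+g_t,\qquad\mbox{so that}\qquad
h_{t,\ell}\cdot Y(z)=(\ell-z_t)^2.
\]

The columns of our games are pairs $(b,j)\in[m]\times[p]$, and we call $b$ the
\emph{group}. A strategy is written $y=(y_1,\dots,y_m)$ with
$y_b\in\reals^p$. We let $Y=\sum_by_b$ and $|y_b|=\bone\cdot y_b$. Each row is
specified by its payoff, which is a linear form in $y$.

\begin{definition}
\label{def:hard}
Independently and uniformly, draw distinct $t_1,\dots,t_m\in[2m]$, indices
$\ell_b\in[N]$ and $j_b\in[p]$ for each group $b$, and vectors
$\xi_{i,b}\in[-\Lambda,\Lambda]^m$ for each $i\in[mN]$ and $b\in[m]$. Write
$M(\xi)=\sum_r\xi_re_r$. The game $G^0$ has the following rows:
\[
\begin{array}{lll}
\mbox{code rows:} & \pm\, e_r\cdot Y & r\in[m],\\[3pt]
\mbox{veto rows:} & -\eta\,h_{t,\ell}\cdot Y & t\in[2m],\ \ell\in[N],\\[3pt]
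\mbox{coupling rows:} & |y_b|/(2p)-y_{b,j}-\eta\,h_{2m+b,j}\cdot Y
  & b\in[m],\ j\in[p],\\[3pt]
\mbox{hint rows:} & \sum_b\bigl(-\bone+M(\xi_{i,b})\bigr)\cdot y_b & i\in[mN].
\end{array}
\]
In addition, for each $b$, we add $1$ to the entry in veto row $(t_b,\ell_b)$
and column $(b,j_b)$. This is the \emph{veto} of group $b$. The $p$ entries of
hint row $i$ in group $b$ form the \emph{cell} $(i,b)$.

Now draw $(i^*,b^*)\in[mN]\times[m]$ uniformly and independently. The game $G$
is obtained from $G^0$ by removing the veto of group $b^*$, and replacing the
cell $(i^*,b^*)$ with $H+M(\xi_{i^*,b^*})$, where
\[
H=\sum_{b\ne b^*}\left(h_{t_b,\ell_b}+h_{2m+b,j_b}\right).
\]
\end{definition}

We choose $\Lambda$ first and $\eta$ second. For any $S\subseteq[p]$ with
$|S|\le m$, the condition on minors provides a vector $\zeta$ such that
$M(\zeta)$ agrees with $H+\bone$ on $S$. On $S$, the vector $H+M(\xi)$ then
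equals $-\bone+M(\xi+\zeta)$. For $\xi$ uniform in $[-\Lambda,\Lambda]^m$, the
total variation distance between $\xi$ and $\xi+\zeta$ tends to zero as
$\Lambda$ grows. There are finitely many possible pairs $(H,S)$, so we can fix
$\Lambda$ such that, for all of them,
\begin{equation}
\label{eqn:mask}
d_{\mathrm{TV}}\Bigl((H+M(\xi))_S,\ (-\bone+M(\xi))_S\Bigr)\le 2^{-p}/20.
\end{equation}
Let $\Gamma$ bound the absolute value of every possible entry in a hint row,
and set $\eta=1/(8p\Gamma)$.

\begin{lemma}
\label{lem:structure}
Every outcome of $G$ has value $0$. Each of its optimal column strategies is
supported in group $b^*$ and has at most $15m$ tight rows.
\end{lemma}

\paragraph{Proof Sketch:}
Let $\tau$ be the mass outside group $b^*$. The veto and coupling rows give
$\tau\le2p\eta\,H\cdot Y$, while the hint gives $H\cdot Y\le2\Gamma\tau$. So,
$\tau=0$. Few rows are tight because $h_{t,\ell}\cdot Y$ is quadratic in
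$\ell$. The full proof is in Appendix \ref{app:structure}.

\begin{lemma}
\label{lem:hidden}
An algorithm which reads at most $m^3N/400$ entries of $G$ outputs $b^*$ with
probability less than $1/5$.
\end{lemma}

\paragraph{Proof Sketch:}
On $G^0$, the algorithm finds few of the vetoes, and reads more than $m$
entries in few of the cells. Since $(i^*,b^*)$ is independent of $G^0$,
inequality (\ref{eqn:mask}) shows that it behaves nearly the same way on $G$.
The full proof is in Appendix \ref{app:hidden}.

\medskip
It remains to enlarge the game and make its equilibrium unique. The game $G$
has $mp$ columns and $2m+3mN+mp<5mN$ rows. Given $n\ge5mN$ and $d\ge mp$,
append zero columns until there are $d$. Append one row which is $1$ on the
new columns and $0$ elsewhere, and then rows of $-1$ until there are $n$.
Finally, add $\alpha_i+\beta_j$ to each entry $(i,j)$, where all $\alpha_i$
and $\beta_j$ are independent and uniform in $[-\delta,\delta]$. Call the
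result $\tilde G$. The next lemma is proven in Appendix \ref{app:unique}.

\begin{lemma}
\label{lem:unique}
There is a $\delta>0$, independent of the outcome of $G$, such that $\tilde G$
almost surely has a unique equilibrium, both of its strategies have at most
$16m$ nonzero entries, and its column strategy puts more than half of its mass
on group $b^*$.
\end{lemma}

We can now state the second result of the paper.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property for all
$n,d\ge2$ and $k\ge1$. Consider the $n\times d$ games which have a unique
equilibrium, with both supports of size at most $k$. Any randomized algorithm
which returns a designated player's optimal strategy with probability at least
$2/3$ on each such game must, in the worst case, read at least
\[
c_0\min\{nd,\ k^2(n+d)\}
\]
entries. The same bound holds for the evaluations needed to solve RALPs with
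$n$ samples, $d$ features, and a unique optimum with at most $k$ tight
constraints.
\end{theorem}

\paragraph{Proof:}
Replacing a game by its negated transpose exchanges the players. We may
therefore assume $n\ge d$, provided we treat both players. It is enough to
prove a bound of $\Omega(n\min\{k^2,d\})$. Let
\[
m=\Bigl\lfloor\min\bigl\{k/16,\ \sqrt{d/40}\bigr\}\Bigr\rfloor.
\]

First suppose $m\ge128000$, and let $N=\lfloor n/(5m)\rfloor$. Because
$n\ge d\ge40m^2$, we have $N\ge8m\ge p$, $N\ge n/(10m)$, and $d\ge mp$. By
Lemma \ref{lem:unique}, $\tilde G$ is almost surely one of the games in the
theorem, and its column strategy reveals $b^*$. An algorithm with access to
$G$ can simulate access to $\tilde G$ by drawing $\alpha$ and $\beta$ itself.
So, by Lemma \ref{lem:hidden}, finding the column strategy takes more than
$m^3N/400\ge m^2n/4000$ reads.

By strict complementarity, the support of the row strategy is $I^*$. Given
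that strategy, Lemma \ref{lem:basis} lets us compute the column strategy with
at most $16md\le16mn$ further reads. Finding the row strategy therefore takes
at least $m^2n/4000-16mn\ge m^2n/8000$ reads. Both bounds are
$\Omega(n\min\{k^2,d\})$.

If $m<128000$, then $\min\{k^2,d\}$ is bounded by a constant, and we need only
$\Omega(n)$. Let the first two columns have entries $(0,1)$ in row $1$ and
$(-1,-1)$ in every other row, and let all remaining entries be $4$. This game
has a strict saddlepoint at $(1,1)$. Changing the first two entries of any row
$i\ge2$ to $(3,2)$ gives a strict saddlepoint at $(i,2)$, and so changes both
optimal strategies. On the first game, a correct algorithm must therefore read
from each row $i\ge2$ with probability at least $1/3$.

Finally, the entries of each family above are bounded by a known number. After
scaling, Lemma \ref{lem:game}(b) converts the games to RALPs with unique
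optima. By strict complementarity, each has at most $k$ tight constraints.
\done

\subsection{Discussion}

By Markov's inequality, Theorem \ref{thm:lower} also bounds the expected cost
of an algorithm which never errs, with a loss of a factor of three. Since no
entry needs to be read twice, Theorem \ref{thm:upper} and Corollary
\ref{cor:all} are optimal to within a factor of $O(\log(n+d))$ for all $k$.

The theorem also limits constraint and feature generation. A method which sees
the program only through the whole rows and columns it generates must generate
$\Omega(\min\{k^2,n,d\})$ of them in the worst case, whatever rule it uses to
choose them.

Our hard programs are artificial and badly conditioned, as their entries range
from the scale of $\eta$ to the scale of $\Lambda$. The bound concerns exact
solutions, and is consistent with the approximate methods of Section
\ref{sec:previous}.

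\section{Conclusion}
\label{sec:conclusion}

Few active features do not by themselves reduce the number of evaluations
needed to solve a RALP, but few tight constraints do. When the objective is
given and every optimum has at most $k$ tight constraints, the worst-case
number is $\min\{nd,k^2(n+d)\}$, up to a factor of $O(\log(n+d))$. The same
formula holds for zero-sum games whose equilibria together use at most $k$
rows and $k$ columns.

This settles the question of \citet{taylor14} for access to the data, but only
gives a lower bound for running time. Whether the reads of Theorem
\ref{thm:upper} with $B=n+d$ can be matched in time polynomial in $n$, $d$,
and $k$ remains open, as does the need for the logarithm.

\appendix

\section{Proof of Lemma \ref{lem:game}}
\label{app:game}

For (a), let $A_i=\phi(s_i)-\gamma\phi(s_i')$. For fixed $u$, the best
feasible bias is $w_0=\max_i(r_i-A_i\cdot u)/(1-\gamma)$. Therefore,
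(\ref{eqn:ralp}) minimizes $\max_iL_i(u)$ over the $L_1$ ball of radius
$\psi$, where
\[
L_i(u)=c\cdot u+\frac{r_i-A_i\cdot u}{1-\gamma},
\]
and the tight constraints are those which attain the maximum.

Let $u^1,\dots,u^{2d}$ be the vertices of the ball. Each has one nonzero
coordinate, so $G_{ij}=L_i(u^j)$ costs two evaluations. The map
$y\mapsto u(y)=\sum_jy_ju^j$ takes the simplex onto the ball, and
$(Gy)_i=L_i(u(y))$ because $L_i$ is affine. An optimal $y$ thus gives the
optimal solution $u=u(y)$, $w_0=v-c\cdot u$, which has the stated properties.

For (b), take states $s_0,s_1,\dots,s_n$ and one action, which always leads to
$s_0$. State $s_0$ has reward $0$ and $\phi(s_0)=0$. For $i\ge1$, state $s_i$
has reward $1$ and $\phi_j(s_i)=1-G_{ij}>0$. Sample each $s_i$ with $i\ge1$
once, let $\rho$ be concentrated on $s_0$, and let $\psi=1$. Then $c=0$, and
the RALP minimizes $\max_i(1-\phi(s_i)\cdot u)/(1-\gamma)$.

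If $\|u\|_1\le1$ and $u\notin\Delta([d])$, some $y\in\Delta([d])$ satisfies
$y\ge u$ and $y\ne u$. Since the features are positive at the sampled states,
this $y$ is strictly better in every row. So, the optimum lies in
$\Delta([d])$, where $1-\phi(s_i)\cdot u=(Gu)_i$.
\done

\section{Proof of Lemma \ref{lem:basis}}
\label{app:basis}

Since $y^*\in\Delta(J^*)$, we have $\val([n],J^*)=(v,y^*)$. By monotonicity,
$\val(I^*,[d])\le(v,y^*)$. Suppose this inequality is strict, with minimizer
$y$, and let $y'=(1-\theta)y^*+\theta y$. For small $\theta>0$, the rows
outside $I^*$ have $(Gy')_i<v$. If $\max_{i\in I^*}(Gy)_i<v$, then so do the
rows in $I^*$, which contradicts the definition of $v$. Otherwise, this
maximum equals $v$ and $y$ precedes $y^*$ lexicographically. In that case,
$y'$ is optimal and precedes $y^*$, which is also a contradiction.

Now suppose $|J^*|>|I^*|$. Consider a scalar $\lambda$ and a vector $q$
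supported in $J^*$, subject to $\sum_jq_j=0$ and $(Gq)_i=\lambda$ for all
$i\in I^*$. These are $|I^*|+1$ homogeneous equations in $|J^*|+1$ unknowns,
so there is a nonzero solution. Choose its sign so that $(\lambda,q)$ is
lexicographically negative. For small $\theta>0$, the vector $y^*+\theta q$ is
a strategy, and
\[
\val(I^*,[d])\le(v+\theta\lambda,\ y^*+\theta q)<(v,y^*).
\]
This contradicts the first part.
\done

\section{Proof of Corollary \ref{cor:all}}
\label{app:all}

Let $I_0$ and $J_0$ be the sets of rows and columns used by some equilibrium.
Let $F(y)=-\sum_j\sqrt{y_j}$, and define the lexicographic minimum
\[
\val'(I,J)=\min_{y\in\Delta(J)}\Bigl(\max_{i\in I}(Gy)_i,\ F(y)\Bigr).
\]
This function satisfies the hypotheses of Lemma \ref{lem:eliminate}. Its
minimizer is always unique, because $F$ is strictly convex.

Let $y^\circ$ be the minimizer for the whole game. Its support is all of
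$J_0$. Otherwise, moving toward an optimal strategy which uses a missing
column would decrease $F$, as $-\sqrt{\cdot}$ has slope $-\infty$ at zero.

By strict complementarity, some optimal $x$, supported in $I_0$, has
$(x^TG)_j>v$ for every $j\notin J_0$. Therefore, every strategy $y$ satisfies
\begin{equation}
\label{eqn:face}
\max_{i\in I_0}(Gy)_i\ge x^TGy\ge v,
\end{equation}
and the last inequality is strict unless $y\in\Delta(J_0)$.

Consider the convex sets
\[
K=\{y\in\Delta(J_0):F(y)<F(y^\circ)\},\qquad
P_i=\{y\in\Delta(J_0):(Gy)_i\le v\},\quad i\in[n].
\]
They lie in an affine space of dimension at most $k-1$, and have no common
point. By Helly's theorem, some subfamily of at most $k$ of them has no common
point. This subfamily includes $K$, because every $P_i$ contains $y^\circ$.
Let $I$ consist of $I_0$ and the indices of the sets $P_i$ in the subfamily.
Then $|I|\le2k$, and (\ref{eqn:face}) gives $\val'(I,[d])=(v,F(y^\circ))$.

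Run the procedure of Lemma \ref{lem:eliminate} on $\val'$, with $\kappa=2k$
and $B=n+d$. At termination,
\[
(v,F(y^\circ))=\val'(I,[d])\le\val'(I,C)\le\val'(R,J_0)\le\val'([n],J_0)
=(v,F(y^\circ)).
\]
The minimizer for $(I,C)$ is thus also a minimizer for $(I,[d])$, and so
equals $y^\circ$. Hence $J_0\subseteq C$, and the optimal column strategies of
$G$ are exactly those of the submatrix $[n]\times C$, which has been read.
Applying the same argument to $-G^T$ gives the optimal row strategies.
\done

\section{Proof of Lemma \ref{lem:structure}}
\label{app:structure}

The code rows come in opposite pairs, so the value is at least $0$. Define $z$
by $z_{t_b}=\ell_b$ and $z_{2m+b}=j_b$ for all $b$, with every other
coordinate equal to $1$. Consider the strategy with $y_{b^*}=Y(z)$ and $y_b=0$
for $b\ne b^*$. Its payoffs are as follows.
\begin{itemize}
\item Each code row is $0$.
\item Veto row $(t,\ell)$ is $-\eta(\ell-z_t)^2$, since group $b^*$ has no
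veto.
\item Coupling row $(b,j)$ is $-\eta(j-j_b)^2$ for $b\ne b^*$. It is negative
for $b=b^*$, because each coordinate of $Y(z)$ exceeds $1/(2p)$.
\item Hint row $i^*$ is $H\cdot Y(z)=0$, and every other hint row is $-1$.
\end{itemize}
So, the value is $0$, and a strategy is optimal exactly when no row is
positive.

Let $y$ be any optimal strategy, and let $\tau=\sum_{b\ne b^*}|y_b|$. For
$b\ne b^*$, veto row $(t_b,\ell_b)$ and coupling row $(b,j_b)$ give
\[
y_{b,j_b}\le\eta\,h_{t_b,\ell_b}\cdot Y,\qquad
\frac{|y_b|}{2p}-y_{b,j_b}\le\eta\,h_{2m+b,j_b}\cdot Y.
\]
Adding these, and summing over $b\ne b^*$, we obtain
\begin{equation}
\label{eqn:tau}
\tau\le2p\eta\,H\cdot Y.
\end{equation}

Let $K_b\in\reals^p$ be the cell $(i^*,b)$ of $G$. The code rows force
$e_r\cdot Y=0$ for all $r$, so $K_{b^*}\cdot Y=H\cdot Y$. Hint row $i^*$ now
gives
\[
0\ge\sum_bK_b\cdot y_b
=H\cdot Y+\sum_{b\ne b^*}(K_b-K_{b^*})\cdot y_b
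\ge H\cdot Y-2\Gamma\tau.
\]
Together with (\ref{eqn:tau}), this yields $\tau\le4p\eta\Gamma\tau=\tau/2$.
Therefore, $\tau=0$ and $Y=y_{b^*}$.

We finally count the rows which equal $0$ at $y$. There are $2m$ code rows.
Every hint row other than $i^*$ equals $-1$. Since $\bone\cdot Y=1$, the
function $\ell\mapsto h_{t,\ell}\cdot Y$ is a monic quadratic, and has at most
two roots. So, at most two veto rows are tight for each $t\in[2m]$, and at
most two coupling rows are tight for each $b\ne b^*$. Group $b^*$ has $p$
coupling rows. The total is at most
\[
2m+1+4m+2(m-1)+(7m+1)=15m.
\]
\done

\section{Proof of Lemma \ref{lem:hidden}}
\label{app:hidden}

By averaging over its random choices, we may assume the algorithm is
deterministic. We may also assume that it stops after at most $Q=m^3N/400$
reads on every input. We first run it on $G^0$, which is independent of
$(i^*,b^*)$, and bound the probabilities of three events.

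First, it outputs $b^*$ with probability at most $1/m\le1/20$.

Second, it reads more than $m$ entries in at most $Q/m$ of the $m^2N$ cells.
The cell $(i^*,b^*)$ is among these with probability at most $1/400$.

Third, we bound the probability that it reads the veto of group $b^*$. Let
$D=mNp$. Fix a group $b$, and condition on the other vetoes and on all vectors
$\xi$. The position of the veto of $b$ is then uniform over $(m+1)Np\ge D$
entries. Until this position is read, the run agrees with the run on the game
without that veto, which does not depend on the position. So, the veto is
among the first $\lfloor D/20\rfloor$ entries read in group $b$ with
probability at most $1/20$. Moreover, at most $20Q/D\le m/140$ groups receive
more than $D/20$ reads. Averaging over $b$, the veto of $b^*$ is read with
probability at most $1/20+1/140$.

These three bounds sum to less than $0.11$. Let $G^1$ be $G^0$ without the
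veto of $b^*$. The runs on $G^0$ and $G^1$ agree unless that veto is read.
Therefore, with probability at least $0.89$, the run on $G^1$ reads at most
$m$ entries of the cell $(i^*,b^*)$ and does not output $b^*$.

The games $G^1$ and $G$ differ only in this cell. Condition on every random
choice except $\xi_{i^*,b^*}$; this fixes $H$ and all entries outside the
cell. For $S\subseteq[p]$ with $|S|\le m$, let $E_S$ be the event that the
entries read in the cell are exactly $S$, and the output is not $b^*$.

If $E_S$ occurs for one content of the cell, then it occurs for any content
which agrees with it on $S$, because the two runs are identical. So, $E_S$ is
determined by the restriction of the cell to $S$. By (\ref{eqn:mask}), its
probabilities under $G^1$ and $G$ differ by at most $2^{-p}/20$.

The events $E_S$ are disjoint, and there are at most $2^p$ of them. Summing,
and removing the conditioning, the run on $G$ fails to output $b^*$ with
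probability at least $0.89-0.05>4/5$.
\done

\section{Proof of Lemma \ref{lem:unique}}
\label{app:unique}

Before the perturbation, the enlarged game still has value $0$. The first
appended row excludes the new columns from every optimal strategy, and the
rows of $-1$ are never tight. By Lemma \ref{lem:structure}, every optimal
column strategy is supported in group $b^*$ and has at most $15m+1\le16m$
tight rows.

We claim that for some $\delta>0$, in every outcome of $\tilde G$, every
optimal column strategy has at most $16m$ tight rows and puts more than half
of its mass on group $b^*$. If not, take a sequence of counterexamples with
$\delta\to0$. The discrete choices in Definition \ref{def:hard} have finitely
many values, and the vectors $\xi$ lie in a compact set. We may therefore pass
to a subsequence on which the discrete choices and the set of tight rows are
constant, and on which the games and the strategies converge.

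The limiting game is an unperturbed outcome. The value of a game is continuous
in its entries, so the limiting strategy is optimal for it, and the common
tight rows remain tight. This strategy has more than $16m$ tight rows, or puts
at most half of its mass on group $b^*$. Either is a contradiction, and the
claim follows.

For uniqueness, fix $G$ and $\alpha$. The value of $\tilde G$ has the form
$\min_y(U(y)+\beta\cdot y)$ for a function $U$ which does not depend on
$\beta$. It is concave in $\beta$, and every optimal $y$ is a supergradient. A
finite concave function is differentiable almost everywhere, so the optimal
$y$ is almost surely unique. In the same way, the value is convex in $\alpha$
and every optimal $x$ is a subgradient, so the optimal $x$ is almost surely
unique.

The support of $x$ consists of tight rows, and so has size at most $16m$. By
Lemma \ref{lem:basis}, the same bound holds for the support of $y$.
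\done

\end{document}
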